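# The Value of Randomness in Decision Scheduling: Age upon Decisions in M/G/1 Systems with a Prescribed Decision Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an Internet of Things (IoT) monitor that receives updates through a stationary first-come-first-served M/G/1 queue with light-tailed service times. It makes decisions at a rate $\nu$ no smaller than the arrival rate. The inter-decision times must be i.i.d. with a prescribed law of variance $\sigma^2$, but they may depend on the queue. We ask how far such dependence can push the average age upon decisions (AuD) below the average age of information. We show that 1) periodic decisions gain nothing, whatever their offset; 2) for laws of bounded kurtosis, the largest gain of a clairvoyant monitor has order $\sigma^{2/3}+\sigma\sqrt{\nu}$, uniformly in $\sigma$ and $\nu$; 3) for the same laws, a monitor that sees only past receptions can gain order $\sigma\sqrt{\nu}$, which is optimal for such a monitor up to the square root of a logarithm when the jitter is bounded by a multiple of $\sigma$. In particular, decisions that form an exact Poisson process can beat periodic decisions by $\Theta(\nu^{-1/2})$ and no more. At a fixed rate, a small bounded jitter is worth $\Theta(\sigma)$ without foresight and $\Theta(\sigma^{2/3})$ with it.

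## I. Introduction

An IoT monitor acts on the last status update it has received, so its actions are only as timely as that update. The age of information (AoI) [1] is the time since this update was generated. The age upon decisions (AuD) [2] is the same quantity, read only at the epochs when the monitor acts.

An update-and-decide system is usually specified by three laws, those of the inter-arrival, service and inter-decision times. For example, M/G/1/M denotes an M/G/1 queue with Poisson decisions, and M/G/1/D denotes the same queue with periodic decisions.

### A. Motivation

Bao, Dong, Chen, Fan and Letaief [3] compared these two systems. Using an approximation for the periodic one, they concluded that Poisson decisions are fresher, by a margin that vanishes as the decision rate grows. They explained this by the flexibility that randomness gives the monitor.

A monitor whose clock is independent of the queue makes no use of such flexibility. Its average AuD equals the average AoI for every decision law, so the reported margin comes from the approximate calculation.

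However, the symbol M/G/1/M says nothing about independence. Let the monitor of a stationary M/M/1 queue decide whenever it receives an update. By Burke's theorem [4], its decisions form a Poisson process. With arrival rate $0.75$ and service rate $1.5$, its average AuD is the mean system time $4/3$, whereas independent Poisson decisions give $7/3$.

Randomness in the decision process is therefore a resource, and we ask how much it is worth. The question matters when the statistics of the decisions are fixed by a downstream device, or when the decision times alone must look like those of a free-running clock. Its answer also bounds the error made by assuming independence when it does not hold.

### B. Main Contributions

We fix a stable M/G/1 queue with light-tailed service and a decision rate $\nu$ at least equal to the arrival rate. We then optimize over the dependence between the queue and the decisions, keeping the law of each.

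- For every decision law with finite variance $\sigma^2$, no dependence moves the average AuD from the average AoI by more than $C(\sigma^{2/3}+\sigma\sqrt\nu)$. For laws of bounded kurtosis, a clairvoyant monitor attains a reduction of this order.
- For laws of bounded kurtosis, an online monitor attains a reduction of order $\sigma\sqrt\nu$. For Poisson decisions this is order-optimal even among clairvoyant monitors. The ordering asserted in [3] thus holds once dependence is allowed, with a margin of order $\nu^{-1/2}$.
- When the jitter is bounded by a multiple of $\sigma$, we prove an online converse. It shows that foresight improves the gain by an unbounded factor exactly when $\nu^3\sigma^2\to0$.

### C. Organization

Section II gives the model. Sections III and IV treat clairvoyant and online monitors, respectively, and Section V concludes. The longer proofs are in the Appendix.

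### D. Related Works

The stationary AoI of the M/G/1 queue was derived in [5]. AuD was studied for Poisson decisions in [2], for general arrivals in [6], for general service in [3], and for bufferless queues in [7]. For periodic arrivals, [6] also optimizes the offset of periodic decisions. In work on query AoI [8], the sender adapts to the query times, whereas our queue is not controlled. Ramani, Seskar and Yates [9] study a decision process that samples the age independently, and they name age-aware reading policies as a direction for future work.

Classical results give conditions under which sampling is unbiased. They include PASTA [10], its extensions [11], and the analysis of mixing probes in [12]. The fact that a periodic clock cannot lock onto a mixing system is a case of Furstenberg's disjointness [13]. Optimization over joint laws with fixed marginal processes goes back to the $\bar d$ and $\bar\rho$ distances [14]. We know of no earlier result on the order of the largest sampling bias for a prescribed renewal law.

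Our main converse follows the information-theoretic bias bound of Russo and Zou [15] and its combination with chaining by Asadi, Abbe and Verdú [16]. We treat the queue with a martingale correction in the manner of Gordin [17]. A balance like the one behind our exponent $2/3$ appears in last-passage percolation with Hölder constraints [18].

## II. System Model

Updates are generated at the epochs $t_k$ of a Poisson process of rate $\lambda$. They are served first-come-first-served and received at the epochs $t_k'$. We write $X_k=t_k-t_{k-1}$ and $T_k=t_k'-t_k$. The service times $S_k>0$ are i.i.d. with mean $1/\mu$ and independent of the arrivals.

The queue is stationary on the whole time axis, and **throughout the paper** we assume
$$\rho=\lambda/\mu<1,\qquad \mathbb E[e^{aS_k}]<\infty\ \text{ for some }a>0,\qquad \nu\ge\lambda. \tag{1}$$
This covers the exponential, uniform and deterministic service times of [3], as well as its decision rates $\nu=m_0\mu$ with $m_0\ge1$.

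Let $U(t)$ be the generation time of the latest update received by time $t$, and let $\Delta(t)=t-U(t)$. Then
$$d\Delta=dt-dU,\qquad dU=\sum_kX_k\delta_{t_k'},\qquad \mathbb E[dU]=dt, \tag{2}$$
where the last identity follows from stationarity. The average AoI is [5]
$$\bar\Delta_{\rm A}=\mathbb E[\Delta(0)]=\frac1\mu+\frac{\lambda\mathbb E[S_k^2]}{2(1-\rho)}+\frac{1-\rho}{\lambda\mathbb E[e^{-\lambda S_k}]}.$$
We denote by $\mathcal F_t$ the information of the monitor, that is, the generation and reception times of all updates received by time $t$.

**Definition 1 (Schedules).** Let $F$ be a law on $(0,\infty)$ with mean $1/\nu$ and variance $\sigma^2<\infty$. A *schedule with law $F$* is a sequence $0=\tau_0<\tau_1<\cdots$, defined jointly with the queue, whose increments $Z_j=\tau_j-\tau_{j-1}$ are i.i.d. with law $F$. Let $N(t)$ count the decisions in $(0,t]$. The schedule is *online* if there is a random seed $\omega$, independent of the queue, such that $N(t)$ is determined by $\mathcal F_t$ and $\omega$ for every $t$.

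A general schedule may depend on the future of the queue, and we call it *clairvoyant*.

**Definition 2 (Average AuD and gain).** The average AuD of a schedule is $\bar\Delta_{\rm D}=\limsup_{T\to\infty}\bar\Delta_{\rm D}(T)$, where
$$\bar\Delta_{\rm D}(T)=\frac1{\nu T}\,\mathbb E\sum_{j=1}^{N(T)}\Delta(\tau_j).$$
The *gain* $\Gamma(F)$ is the supremum of $\bar\Delta_{\rm A}-\bar\Delta_{\rm D}$ over all schedules with law $F$. The *online gain* $\Gamma_{\rm on}(F)$ is the supremum over online schedules.

We also put $\kappa=\nu^3\sigma^2$, which is the asymptotic variance of $N(t)$ per unit time.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\lambda$, on the service law and, where it appears in a hypothesis, on $K$. In particular, they do not depend on $\nu$ or $\sigma$.

## III. Average AuD with Clairvoyant Decisions

### A. Schedules That Gain Nothing

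We first record two cases that are classical in substance [12], [13].

**Proposition 1.** We have $\bar\Delta_{\rm D}(T)\to\bar\Delta_{\rm A}$ in each of the following cases:

1. the schedule is independent of the queue;
2. $\tau_j=(j-\theta)/\nu$ for $j\ge1$, where the offset $\theta\in[0,1)$ may depend on the whole path of the queue.

*Proof.* In the first case, conditioning on the schedule gives $\bar\Delta_{\rm D}(T)=\bar\Delta_{\rm A}\mathbb E[N(T)]/(\nu T)$, and the elementary renewal theorem applies. For the second case, see Appendix C. ∎

For example, Table I of [3] lists $2.1658$ for M/U/1/M and $2.2640$ for M/U/1/D. With independent decisions, both systems have the first value.

### B. The Largest Gain

**Theorem 1.** Every schedule satisfies
$$\limsup_{T\to\infty}\big|\bar\Delta_{\rm D}(T)-\bar\Delta_{\rm A}\big|\le C\big(\sigma^{2/3}+\sigma\sqrt\nu\big).$$

*Proof.* See Appendix C. ∎

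**Theorem 2.** If $\mathbb E[(Z_j-1/\nu)^4]\le K\sigma^4$, then
$$c\big(\sigma^{2/3}+\sigma\sqrt\nu\big)\le\Gamma(F)\le C\big(\sigma^{2/3}+\sigma\sqrt\nu\big).$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, see Appendix D. ∎

Informally, the two terms are two uses of the same freedom. Over $n$ decisions, a typical path of the clock drifts by about $\sigma\sqrt n$, and the monitor can influence the direction of this drift.

One use is to follow the trend of the age over a relaxation time of the queue. Then $n$ has order $\nu$, which gives $\sigma\sqrt\nu$. The other use is to move single decisions from just before a reception to just after it. The $n$ shifts sweep a total length of order $\sigma n^{3/2}$, which contains about one reception when $n$ has order $\sigma^{-2/3}$. This gives $\sigma^{2/3}$. Theorem 1 shows that combining all time scales improves only the constant.

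## IV. Average AuD with Online Decisions

### A. Bounds on the Online Gain

The term $\sigma\sqrt\nu$ does not require foresight.

**Theorem 3.** If $\mathbb E[(Z_j-1/\nu)^4]\le K\sigma^4$, then $\Gamma_{\rm on}(F)\ge c\,\sigma\sqrt\nu$.

*Proof.* The monitor draws blocks of inter-decision times in advance and plays each block forwards or backwards. It favors the order with the later epochs when unexpectedly many stale updates have recently been received, because the age is then likely to fall. Centering this preference keeps the decision law exact. See Appendix D for the details. ∎

For bounded jitter, the term $\sigma^{2/3}$ does require foresight.

**Theorem 4.** If $\sigma>0$ and $|Z_j-1/\nu|\le K\sigma$ almost surely, then
$$\Gamma_{\rm on}(F)\le C\sigma\sqrt{\nu\Lambda},\qquad \Lambda=\min\Big\{\frac\nu\lambda,\ \ln\Big(e+\frac\lambda\kappa\Big)\Big\}.$$

*Proof.* See Appendix E. ∎

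Note that $\sigma^{2/3}=\kappa^{1/3}/\nu$ and $\sigma\sqrt\nu=\kappa^{1/2}/\nu$. Under the hypothesis of Theorem 4, the ratio $\Gamma/\Gamma_{\rm on}$ therefore stays bounded when $\kappa$ is bounded away from zero, and it tends to infinity as $\kappa\to0$.

### B. Gains under Different Decision Processes

**Corollary 1.** For Poisson decisions of rate $\nu\ge\lambda$,
$$c\,\nu^{-1/2}\le\Gamma_{\rm on}(F)\le\Gamma(F)\le C\nu^{-1/2}.$$

*Proof.* Apply Theorems 1 and 3 with $\sigma=1/\nu$ and $K=9$, and note that $\nu^{-2/3}\le\lambda^{-1/6}\nu^{-1/2}$. ∎

**Corollary 2.** Fix $\nu\ge\lambda$ and let $Z_j=1/\nu+\sigma Y_j$, where $Y_j$ has a fixed bounded law with mean $0$ and variance $1$. As $\sigma\to0$,
$$\Gamma_{\rm on}(F)=\Theta(\sigma),\qquad \Gamma(F)=\Theta(\sigma^{2/3}).$$

*Proof.* Apply Theorems 2–4, using $\Lambda\le\nu/\lambda$. ∎

## V. Conclusion

Under (1), the law of the decision process affects the average AuD only through the dependence that it permits. Table I summarizes the gains. Their orders are the same for exponential, uniform and deterministic service.

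**Table I.** Largest reduction of the average AuD below the average AoI.

| Decision law | Independent | Online | Clairvoyant |
|---|---|---|---|
| Periodic | $0$ | $0$ | $0$ |
| Small bounded jitter, fixed $\nu$ | $0$ | $\Theta(\sigma)$ | $\Theta(\sigma^{2/3})$ |
| Poisson | $0$ | $\Theta(\nu^{-1/2})$ | $\Theta(\nu^{-1/2})$ |

We have not determined the best constants, nor whether the factor $\sqrt\Lambda$ in Theorem 4 is needed.

## Appendix

We choose the time unit so that $\lambda=1$, and hence $\nu\ge1$. The symbols $O(1)$ and $o(T)$ refer to $T\to\infty$ with everything else fixed. The total variation of a measure is denoted by $\|\cdot\|$.

### A. Two Estimates for the Age Process

A *test function* is a Borel function $\varphi$ with $|\varphi|\le1$ that vanishes outside $(0,T]$.

**Lemma 1.** There are constants $a_0,C>0$ and a function $\varepsilon(L)$, tending to $0$ as $L\to\infty$, that depend only on the queue and have the following properties.

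(i) Let $\varphi$ be a random test function with countably many values and entropy $H(\varphi)$. It may depend on the queue in any way. For $0<a\le a_0$,
$$\Big|\mathbb E\int\varphi\,d\Delta\Big|\le\frac{H(\varphi)}a+Ca\,\mathbb E\int\varphi^2dt+C .$$

(ii) Let $\varphi$ be deterministic and bounded, and let it vanish outside $(L,T]$. For every $\mathcal F_0$-measurable $y$ with $|y|\le1$,
$$\Big|\mathbb E\Big[y\int\varphi\,d\Delta\Big]\Big|\le\varepsilon(L)\int|\varphi|\,dt .$$

*Proof. Step 1: busy cycles.* Let $b_0<b_1<\cdots$ be the epochs after time $0$ at which an update finds the system empty. They belong to a stationary renewal process with cycle lengths $B_i=b_{i+1}-b_i$.

A cycle contains an independent exponential idle period, so $B_i$ has a density. It also has an exponential moment. Indeed, a busy period exceeds $t$ only if the work brought in during its first $t$ time units exceeds $t$, and Chernoff's bound applies by (1). Since $\Delta(0)$ is at most the total length of the cycle covering $0$ and its predecessor, $\Delta(0)$ has all moments.

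Let $\mathcal H_i$ be generated by $b_i$ and by the arrival and service times of all updates that arrive strictly before $b_i$. Let $S_i^*$ be the service time of the update arriving at $b_{i+1}$, and put
$$\xi_i=\sum_{k:\ b_i<t_k\le b_{i+1}}X_k\,\delta_{t_k'-b_i}.$$
This measure has mass $B_i$ and is carried by $(0,B_i+S_i^*]$. The triple $(\xi_i,B_i,S_i^*)$ is independent of $\mathcal H_i$, is $\mathcal H_{i+2}$-measurable, and has the same law for all $i$.

*Step 2: a martingale correction.* We use Stone's decomposition [19, Ch. VII, Secs. 1–2]. If a law $P_B$ on $(0,\infty)$ has a density and an exponential moment, then $\mathcal R=\sum_{n\ge0}P_B^{*n}$ is a constant multiple of Lebesgue measure on $[0,\infty)$ plus a finite signed measure. We take $P_B$ to be the law of $B_0$.

The signed measure $\eta(du)=\mathbb E[\xi_0(du)]-\Pr\{B_0>u\}du$ on $[0,\infty)$ has total mass zero and a finite first absolute moment. Its convolution with Lebesgue measure on $[0,\infty)$ thus has the integrable density $-\eta((u,\infty))$. Hence $m=\eta*\mathcal R$ is a finite signed measure, and $m=\eta+P_B*m$. It follows that
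$$\zeta_i=\xi_i-\mathrm{Leb}_{(0,B_i]}+\delta_{B_i}*m-m$$
has mean zero. Moreover, $\|\zeta_i\|\le V_i:=2B_i+2\|m\|$.

Define
$$D_i(\varphi)=\int\varphi(b_i+u)\,\zeta_i(du),\qquad h_\varphi(s)=\int\varphi(s+u)\,m(du).$$
For a test function, $D_i(\varphi)=0$ when $b_i>T$. Telescoping and (2) give
$$\int\varphi\,d\Delta=I(\varphi)-\sum_{i\ge0}D_i(\varphi), \tag{3}$$
where
$$I(\varphi)=\int_0^{b_0}\varphi\,dt-\sum_{k:\ t_k\le b_0}X_k\varphi(t_k')-h_\varphi(b_0). \tag{4}$$
We have $|I(\varphi)|\le2b_0+\Delta(0)+\|m\|$, which is integrable. The sum in (3) is bounded by the integrable variable $\sum_{b_i\le T}V_i$.

*Step 3: proof of (i).* Choose $a_1>0$ such that $\zeta^*=\mathbb E[V_0e^{a_1V_0}|\zeta_0|]$ is a finite measure. First let $\varphi$ be deterministic, and put $g(s)=\int\varphi(s+u)^2\zeta^*(du)$. Then $0\le g\le\|\zeta^*\|$ and $\int g=\|\zeta^*\|\int\varphi^2$.

We have $\mathbb E[D_i|\mathcal H_i]=0$, $|D_i|\le V_i$ and $D_i^2\le V_i\int\varphi(b_i+u)^2|\zeta_i|(du)$. The inequality $e^x\le1+x+x^2e^{|x|}$ therefore gives
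$$\mathbb E[e^{aD_i}\mid\mathcal H_i]\le e^{a^2g(b_i)},\qquad |a|\le a_1 .$$
Since $D_i$ is $\mathcal H_{i+2}$-measurable, successive conditioning and Fatou's lemma show that, for $4|a|\le a_1$,
$$\mathbb E\exp\sum_{i\text{ even}}\big(4aD_i-16a^2g(b_i)\big)\le1 .$$
The same holds for the odd indices.

Apply Hölder's inequality with exponents $4,4,2$, and then use that the $b_i$ are among the Poisson arrival epochs. If also $8a^2\|\zeta^*\|\le1$, we obtain
$$\mathbb E\,e^{a\sum D_i}\le\Big(\mathbb E\,e^{8a^2\sum g(b_i)}\Big)^{1/2}\le\exp\Big(\frac12\int(e^{8a^2g}-1)\Big)\le\exp\Big(8a^2\|\zeta^*\|\int\varphi^2\Big).$$
These two restrictions on $|a|$ define $a_0$.

Now let $\varphi$ be random, taking the value $v$ with probability $p(v)$. Put $\Psi_v=a\sum_iD_i(v)-8a^2\|\zeta^*\|\int v^2$. Then
$$\mathbb E\big[p(\varphi)e^{\Psi_\varphi}\big]\le\sum_vp(v)\,\mathbb E\,e^{\Psi_v}\le1,$$
so Jensen's inequality gives $\mathbb E\Psi_\varphi\le H(\varphi)$. Using both signs of $a$ and (3) proves (i).

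*Step 4: proof of (ii).* By scaling, we may assume $|\varphi|\le1$. Since $\mathcal F_0\subset\mathcal H_0$ and $\mathbb E[\sum D_i|\mathcal H_0]=0$, it suffices to bound the expected absolute values of the three terms in (4).

The first term contributes at most $\Pr\{b_0>L\}\int|\varphi|$.

For the second, let $E_L(t)$ be the event that at most one busy period starts in $(t-L,t]$. If $t_k\le b_0$ and $t_k'>L$, then $E_L(t_k')$ occurs, because $t_k'<b_1$. By stationarity, the contribution is at most $\int|\varphi|$ times $\mathbb E\int_{(0,1]}\mathbf 1_{E_L(t)}\,dU(t)$. This factor tends to zero by dominated convergence.

Finally, $b_0$ has the bounded density $p_0(t)=\Pr\{B_0>t\}/\mathbb EB_0$ on $t>0$. The third term therefore contributes at most $\int|\varphi(t)|\,(p_0*|m|)(t)\,dt$. Again by dominated convergence, $(p_0*|m|)(t)\to0$ as $t\to\infty$. ∎

### B. The Phase of the Decision Process

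Let $\langle x\rangle$ be the number in $(0,1]$ that is congruent to $x$ modulo $1$. Define
$$\psi(t)=\min\{1,\nu(t-\tau_{N(t)})\},\qquad\theta(t)=N(t)+\psi(t)-\nu t .$$
Then $\psi(t-)=\langle\nu t+\theta(t-)\rangle$ for $t>0$. The *phase* $\theta$ is monotone on each interval $[\tau_{j-1},\tau_j]$. Its values $M_j=\theta(\tau_j)=j-\nu\tau_j$ form a centered random walk with step variance $\nu^2\sigma^2$. Put
$$O_i(L)=\sup_{iL\le t\le(i+1)L}|\theta(t)-\theta(iL)|,\qquad P_T=\mathbb E\int_{(0,T]}\psi(t-)\,d\Delta(t).$$
By (2), $|P_T|\le T$.

**Lemma 2.** Let $\sigma>0$ and $L>0$. For all large $T$,
$$\sum_{0\le i<T/L}\mathbb E[O_i(L)^2]\le10\kappa T, \tag{5}$$
$$\nu\,\big|\bar\Delta_{\rm D}(T)-\bar\Delta_{\rm A}\big|\le|P_T|/T+C\sqrt\kappa . \tag{6}$$

*Proof.* The indices $j_i=N(iL)+1$ are integrable stopping times of the sequence $(Z_j)$. By monotonicity, $O_i(L)\le O_i'+O_i''$, where
$$O_i'=\big|\theta(\min\{\tau_{j_i},(i+1)L\})-\theta(iL)\big|,\qquad O_i''=\max_{j_i\le j\le j_{i+1}}|M_j-M_{j_i}| . \tag{7}$$
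The terms $O_i'$ with $j_i=j$ are increments of $\theta$ over nonoverlapping parts of $[\tau_{j-1},\tau_j]$. Their squares therefore sum to at most $(1-\nu Z_j)^2$.

Let $n=\lceil T/L\rceil$. Wald's identity gives $\sum_{i<n}\mathbb E[O_i'^2]\le\nu^2\sigma^2\mathbb Ej_n$, and Doob's inequality gives $\sum_{i<n}\mathbb E[O_i''^2]\le4\nu^2\sigma^2\mathbb Ej_n$. Since $\mathbb Ej_n=\nu T+o(T)$, Minkowski's inequality bounds the sum in (5) by $9\kappa T+o(T)$.

Next, $N=\nu t+\theta-\psi$. Integration by parts over $(0,T]$ gives
$$\int\Delta\,dN=\nu\int\Delta\,dt+\int\Delta\,d\theta+\int\psi(t-)\,d\Delta-\big[\Delta\psi\big]_0^T .$$
The last term has expectation $O(1)$. Another integration by parts shows that, for an integer $i$ and $i<s\le i+1$,
$$\Big|\int_{(i,s]}\Delta\,d\theta\Big|\le O_i(1)\big(\Delta(s)+s-i+U(s)-U(i)\big)\le O_i(1)\big(2+\Delta(i)\big).$$
The Cauchy–Schwarz inequality and (5) now give $|\mathbb E\int\Delta\,d\theta|\le C\sqrt\kappa\,T$, which proves (6). ∎

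We shall also use the window function
$$\chi_r(x)=\min\big\{1,\ r+\mathbf 1\{\mathrm{dist}(x,\mathbb Z)\le r\}\big\}.$$
It has period $1$ in $x$, is nondecreasing in $r$, and satisfies
$$|\langle x\rangle-\langle y\rangle|\le\chi_r(x)\ \text{ if }|x-y|\le r,\qquad\int_0^1\chi_r(x)\,dx\le3r . \tag{8}$$

### C. Proofs of Theorem 1 and Proposition 1

Let $\sigma>0$. By (6), it suffices to prove that $|P_T|\le C\kappa^{1/3}T$ for large $T$. This is clear if $\kappa\ge1$, so assume $\kappa<1$.

*Step 1: scales.* Let $l^*$ be the least integer with $2^{-l^*}\le\kappa^{1/3}$. Since $\nu\ge1$, the interval $[2^{l^*},2^{l^*+1}]$ contains a multiple $L_0$ of $1/\nu$. For $0\le l\le l^*$, put $w_l=2^{l-l^*}$ and $L_l=4^lL_0$. Then
$$w_0\le\kappa^{1/3},\qquad\kappa L_l\le16w_l^2,\qquad1/L_l\le4^{-l}w_0 .$$
We may take $T$ to be a multiple of $L_{l^*}$, since rounding $T$ changes $P_T$ by $O(1)$. By (5),
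$$\frac{L_l}T\sum_{i<T/L_l}\mathbb E\,O_i(L_l)\le\sqrt{10\kappa L_l}\le13w_l . \tag{9}$$

On each block $(iL_l,(i+1)L_l]$ of $(0,T]$, define
$$\theta_l(t)=w_l\lfloor\theta(iL_l)/w_l\rfloor,\qquad\psi_l(t)=\langle\nu t+\theta_l(t)\rangle .$$
The grids are nested, so $\theta_l$ determines $\theta_{l+1}$. Since $w_{l^*}=1$, the function $\psi_{l^*}(t)=\langle\nu t\rangle$ is deterministic, and $\mathbb E\int\psi_{l^*}d\Delta=0$. Thus
$$P_T=\mathbb E\int\big(\psi(t-)-\psi_0(t)\big)\,d\Delta+\sum_{l<l^*}\mathbb E\int(\psi_l-\psi_{l+1})\,d\Delta . \tag{10}$$

*Step 2: the sum in (10).* An integer random variable $J$ satisfies $H(J)\le1+\mathbb E|J|$, by comparison with the law proportional to $e^{-|j|}$. The successive increments of $\theta_l/w_l$ are integers of size at most $1+O_i(L_l)/w_l$. Hence (9) gives, for large $T$,
$$H(\theta_l)\le15T/L_l+O(1)\le C4^{-l}w_0T . \tag{11}$$

On the $i$-th block of level $l+1$, we have $|\theta_l-\theta_{l+1}|\le O_i(L_{l+1})+w_{l+1}$. Every block of level $l$ consists of whole periods $1/\nu$, and $\int_0^1(\langle u+x\rangle-\langle u\rangle)^2du\le|x|$ for all $x$. Therefore
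$$\mathbb E\int(\psi_l-\psi_{l+1})^2dt\le14w_{l+1}T=28\cdot2^lw_0T .$$
Lemma 1(i) with $a=a_08^{-l/2}$ now gives
$$\Big|\mathbb E\int(\psi_l-\psi_{l+1})\,d\Delta\Big|\le C2^{-l/2}w_0T+C .$$
Summing over $l$ gives at most $Cw_0T+O(1)$.

*Step 3: the first term in (10).* On the $i$-th block of level $0$, put
$$J_i=1+\lceil O_i(L_0)/w_0\rceil,\qquad\varphi(t)=\chi_{J_iw_0}\big(\nu t+\theta_0(t)\big).$$
By (8), $|\psi(t-)-\psi_0(t)|\le\varphi(t)$. By (8), (9) and (11), both $H(\varphi)$ and $\mathbb E\int\varphi\,dt$ are at most $Cw_0T$. Also $\varphi^2\le\varphi$. The absolute value of the first term in (10) is thus at most
$$\mathbb E\int\varphi\,(dt+dU)=2\,\mathbb E\int\varphi\,dt-\mathbb E\int\varphi\,d\Delta\le Cw_0T+C,$$
where we used Lemma 1(i) with $a=a_0$. This proves Theorem 1 for $\sigma>0$.

*Step 4: periodic decisions.* For the offset $\theta\in[0,1)$, take $\theta(t)\equiv\theta$ and $\psi(t)=\nu t+\theta-N(t)$. All $O_i(L)$ vanish, so (5) and (6) hold with any positive number in place of $\kappa$. The quantized offset has entropy at most $\ln(1/w_l)$, which is covered by the $O(1)$ in (11). Steps 1–3 therefore apply for every $\kappa\in(0,1)$. Letting $\kappa\to0$ proves the second case of Proposition 1, and Theorem 1 for $\sigma=0$. ∎

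### D. Proofs of Theorems 2 and 3

We may assume $\sigma>0$ and $K\ge3$. Put $R=8K$. Hölder's inequality gives $\sigma/\sqrt K\le\mathbb E|Z_j-1/\nu|\le2/\nu$, so $\sigma^2\nu^2\le4K$.

*Step 1: steering with an exact law.* Fix an integer $n\ge2\nu$ and a number $L>0$, and put $n'=n\lceil\max\{2L,32K\}\rceil$. Draw an i.i.d. sequence $\tilde Z$ with law $F$, independently of the queue. Divide it into frames, each consisting of $n'$ passive intervals followed by $n$ active intervals.

Frame $i$ starts at $e_{i-1}$, its active part starts at $e_i'$, and it ends at $e_i$. The active intervals are played in the drawn order if $s_i=1$ and in reverse order if $s_i=-1$. This choice does not change $e_i'$ or $e_i$.

Condition on $\tilde Z$, and write $\tilde{\mathbb E}$ for the conditional expectation. Let $f_i\in[0,1]$ be an $\mathcal F_{e_i}$-measurable *score*, and let $z_i\in\{-1,0,1\}$ depend only on $\tilde Z$. Put
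$$g_i=z_i\big(f_i-\tilde{\mathbb E}[f_i\mid\mathcal F_{e_{i-1}}]\big).$$
Using a fresh coin, choose $s_i=1$ with probability $(1+g_i)/2$.

The earlier signs are determined by $\tilde Z$, $\mathcal F_{e_{i-1}}$ and the earlier coins. Hence $\tilde{\mathbb E}[s_i|s_1,\dots,s_{i-1}]=0$. The signs are thus fair, mutually independent, and independent of $\tilde Z$. It follows that the played intervals are exactly i.i.d. with law $F$. If every $f_i$ is $\mathcal F_{e_i'}$-measurable, the schedule is online.

*Step 2: the effect of one frame.* Let $u_j^+$ and $u_j^-$, $1\le j\le n$, be the active decision epochs of frame $i$ in the drawn and reversed orders. Define
$$\varphi_i=\sum_j\big(\mathbf 1_{(e_i',u_j^+]}-\mathbf 1_{(e_i',u_j^-]}\big),\qquad Q_i=\sum_j\big(\Delta(u_j^+)-\Delta(u_j^-)\big)=\int\varphi_i\,d\Delta,$$
$$A_i=\sum_j(u_j^+-u_j^-)=\int\varphi_i\,dt,\qquad A_i^*=\sum_j|u_j^+-u_j^-|\ge\int|\varphi_i|\,dt .$$
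Given $\tilde Z$, the expected sum of the ages at the decisions of frame $i$ is
$$(n+n')\bar\Delta_{\rm A}+\tfrac12\tilde{\mathbb E}[g_iQ_i]. \tag{12}$$

Put $q=\sigma n^{3/2}$. Call the frame *good* if
$$|A_i|\ge q/4,\qquad A_i^*\le Rq,\qquad e_i-e_i'\le Rn/\nu,\qquad e_i'-e_{i-1}\ge L .$$
We claim that this has probability at least $1/(8K)$.

Numbering the active intervals from $1$ to $n$, we have $A_i=\sum_j(n+1-2j)\tilde Z_j$. Thus $\mathbb EA_i=0$, $\mathbb EA_i^2=\sigma^2n(n^2-1)/3\ge q^2/4$, and $\mathbb EA_i^4\le K(\mathbb EA_i^2)^2$. By the Paley–Zygmund inequality, the first condition has probability at least $1/(2K)$.

Each $u_j^+-u_j^-$ has mean zero and variance at most $n\sigma^2$, so $\mathbb EA_i^*\le q$. By Markov's inequality, the second and third conditions each fail with probability at most $1/(8K)$. The fourth condition is independent of the others. By Chebyshev's inequality, it fails with probability at most $4\sigma^2\nu^2/n'\le1/2$. This proves the claim.

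Suppose now that on good frames the score satisfies
$$\big|\tilde{\mathbb E}[f_iQ_i]\big|\ge c_1|A_i|, \tag{13}$$
where $c_1>0$ depends only on the queue and on $K$. Choose $L$ with $4R\,\varepsilon(L)\le c_1/2$. On good frames let $z_i$ be minus the sign of $\tilde{\mathbb E}[f_iQ_i]$, and otherwise let $z_i=0$.

On a good frame, $A_i^*\le4R|A_i|$. Lemma 1(ii), shifted to time $e_{i-1}$, then gives
$$\tilde{\mathbb E}[g_iQ_i]\le-c_1|A_i|+\varepsilon(L)A_i^*\le-c_1q/8 .$$
Frames occur at rate $\nu/(n+n')$, and the frame in progress at time $T$ contributes $O(1)$ in expectation. By (12) and the renewal reward theorem,
$$\bar\Delta_{\rm A}-\bar\Delta_{\rm D}\ge\frac{c_1q}{128K(n+n')}\ge c\,\sigma\sqrt n . \tag{14}$$
It remains to find scores that satisfy (13).

*Step 3: an online score.* Take $n=\lceil2\nu\rceil\le3\nu$, so that the active part of a good frame lasts at most $3R$.

For a threshold $x$ chosen below, call update $k$ *marked* if $S_k\ge1/\mu$ and $T_k>x$. The monitor can check this on reception, since $S_k=t_k'-\max\{t_k,t_{k-1}'\}$. Marking has positive probability, because the waiting time is unbounded and independent of $S_k$.

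Let $y(t)$ count the marked receptions in $(t-1/\mu,t]$. Such receptions are at least $1/\mu$ apart, so $y(t)\in\{0,1\}$. Put
$$\pi=\mathbb E\,y(0)>0,\qquad\Upsilon(v)=\mathbb E[y(0)\Delta(v)].$$
The function $\Upsilon$ is continuous by (2). Let $\mathbb E^0$ be the Palm expectation under which update $0$ is received at time $0$, and let $\bar x=\mathbb E^0[T_0\mid 0\text{ is marked}]>x$. Campbell's formula gives
$$\Upsilon(v)=\pi\mu\int_0^{1/\mu}\mathbb E^0[\Delta(v+s)\mid0\text{ is marked}]\,ds .$$

Under the Palm law, $\Delta(u)=T_0+u-\sum_{k\ge1:\,t_k'\le u}X_k$ for $u\ge0$. The number of terms is at most $n_S(u)=\max\{j:S_1+\dots+S_j\le u\}$. The sequences $(X_k)_{k\ge1}$ and $(S_k)_{k\ge1}$ are independent of each other and of $(S_0,T_0)$. Therefore
$$\big|\mathbb E^0[\Delta(u)\mid0\text{ is marked}]-\bar x\big|\le u+\mathbb E\,n_S(u).$$
Consequently $|\Upsilon(v)-\pi\bar x|\le\pi C_1$ for $0\le v\le3R$, where $C_1$ does not depend on $x$.

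Fix $x=8R(C_1+\bar\Delta_{\rm A}+1)$. The stationary queue is a shift-commuting function of its marked Poisson input, so it is mixing and $\Upsilon(v)\to\pi\bar\Delta_{\rm A}$. Choose $v_0>0$ such that $0\le\Upsilon(v)\le\pi(\bar\Delta_{\rm A}+1)$ for $v\ge v_0$. Use the score
$$f_i=\frac1{v_0}\int_{e_i'-v_0}^{e_i'}y(t)\,dt,$$
which is $\mathcal F_{e_i'}$-measurable. For $0\le v\le3R$,
$$\frac d{dv}\tilde{\mathbb E}\big[f_i\Delta(e_i'+v)\big]=\frac{\Upsilon(v+v_0)-\Upsilon(v)}{v_0}=-\frac{\pi\bar x}{v_0}\big(1+\beta(v)\big),\qquad|\beta(v)|\le\frac1{8R}.$$
Integrating between $u_j^-$ and $u_j^+$ and summing over $j$, we find on good frames
$$\big|\tilde{\mathbb E}[f_iQ_i]\big|\ge\frac{\pi\bar x}{v_0}\Big(|A_i|-\frac{A_i^*}{8R}\Big)\ge\frac{\pi\bar x}{2v_0}|A_i| .$$
This is (13), and (14) proves Theorem 3.

*Step 4: a clairvoyant score.* Put $n=\lfloor(2R\sigma)^{-2/3}\rfloor$. If $n<2\nu$, then $(2R\sigma)^{-2/3}\le3\nu$. In this case $\sigma^{2/3}\le C\sigma\sqrt\nu$, and Theorem 3 already gives the lower bound in Theorem 2.

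If $n\ge2\nu$, let $f_i$ be the indicator that no update is received in the set $\{\varphi_i\ne0\}$. Since $\varphi_i$ takes integer values, on a good frame this set has length at most $A_i^*\le Rq\le1/2$. Receptions have rate $1$, so $\tilde{\mathbb E}f_i\ge1/2$.

When $f_i=1$, (2) gives $Q_i=A_i$. Hence (13) holds with $c_1=1/2$, and (14) gives $\Gamma(F)\ge c\sigma\sqrt n\ge c\sigma^{2/3}$. Together with Theorem 3, this proves the lower bound in Theorem 2. ∎

### E. Proof of Theorem 4

Fix an online schedule, and note that $K\ge1$. Put $\alpha=4K\sqrt{\kappa\Lambda}$, so that $\alpha\ge\sqrt\kappa$. By (6), it suffices to show that $|P_T|\le C\alpha T+O(1)$. Since $|P_T|\le T$, we may assume $\alpha\le1$. Then $K\sigma\nu\le K\sqrt\kappa\le1/4$, and hence $Z_j\ge1/(2\nu)$.

*Step 1: the phase rarely moves fast.* Call the cell $[p,p+1]$, for $p=0,1,\dots$, *bad* if $O_p(1)>\alpha$. With $n=\lceil2\nu\rceil\le3\nu$, (7) gives
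$$O_p(1)\le K\sigma\nu+\max_{0\le j\le n}|M_{j_p+j}-M_{j_p}| .$$
If $\Lambda=\nu$, the right side is at most $4K\sigma\nu^2=\alpha$, and no cell is bad. Otherwise, a bad cell requires the maximum to exceed $3K\sqrt{\kappa\Lambda}$. By Hoeffding's maximal inequality, this has probability at most $2e^{-3\Lambda/2}$. In both cases,
$$\Pr\{[p,p+1]\text{ is bad}\}\le2\kappa . \tag{15}$$

*Step 2: freezing the phase in each busy cycle.* We use the notation of Appendix A and add the seed $\omega$ to every $\mathcal H_i$. Because the schedule is online, $\vartheta_i=\theta(b_i-)$ is $\mathcal H_i$-measurable. With $\phi_i(t)=\langle\nu t+\vartheta_i\rangle$, we thus have $\mathbb E[D_i(\phi_i)|\mathcal H_i]=0$.

The boundary terms at $0$ and $T$ have bounded expectation by stationarity, so
$$-P_T=\mathbb E\sum_{b_i\le T}\int\psi\big((b_i+u)-\big)\big(\xi_i-\mathrm{Leb}_{(0,B_i]}\big)(du)+O(1).$$
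If $\psi(t-)$ is replaced by $\phi_i(t)$, the $i$-th integral becomes $D_i(\phi_i)+h_{\phi_i}(b_i)-h_{\phi_i}(b_{i+1})$. The terms $D_i(\phi_i)$ contribute zero in expectation. Up to an error of at most $2\|m\|$, the other terms sum to
$$\sum_{b_i\le T}\big(h_{\phi_{i+1}}(b_{i+1})-h_{\phi_i}(b_{i+1})\big).$$

Define
$$\mathcal I_i=[b_i,\ b_{i+1}+S_i^*],\qquad r_i=\sup_{t\in\mathcal I_i}|\theta(t-)-\vartheta_i|,\qquad\bar\zeta_i=\xi_i+\mathrm{Leb}_{(0,B_i]}+\delta_{B_i}*|m| .$$
Then $\|\bar\zeta_i\|\le V_i$. Applying (8) to the replacement error and to the last sum gives
$$|P_T|\le\mathbb E\sum_{b_i\le T}\int\chi_{r_i}\big(\nu b_i+\vartheta_i+\nu u\big)\,\bar\zeta_i(du)+O(1). \tag{16}$$

*Step 3: cycles that meet a bad cell.* Let $\Xi_p$ be the sum of $V_i$ over the cycles of the two-sided stationary queue for which $\mathcal I_i$ meets $[p,p+1]$. Each such cycle starts in the cell, covers $p$, or immediately precedes the cycle covering $p$.

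The number of these cycles is at most a Poisson variable plus two. Their total length is at most $1$ plus the lengths of the cycles covering $p$ and $p+1$ and of the predecessor just mentioned. Hence $\mathbb E\,\Xi_p^2\le C$.

By (15) and the Cauchy–Schwarz inequality, each cell satisfies $\mathbb E[\Xi_p\mathbf 1\{\text{bad}\}]\le C\sqrt\kappa$. Cycles in (16) for which $\mathcal I_i$ extends beyond $T$ contribute at most $\mathbb E\,\Xi_{\lfloor T\rfloor}$. The cycles for which $\mathcal I_i$ meets a bad cell therefore contribute at most $C\sqrt\kappa\,T+O(1)$ to (16).

*Step 4: the remaining cycles.* The interval $\mathcal I_i$ meets at most $W_i=B_i+S_i^*+2$ cells. If none is bad, then $r_i\le2\alpha W_i$. The pair $(\bar\zeta_i,W_i)$ is independent of $\mathcal H_i$. These cycles thus contribute at most $\mathbb E\sum_{b_i\le T}\gamma(\nu b_i+\theta(b_i-))$, where
$$\gamma(x)=\mathbb E\int\chi_{2\alpha W_0}(x+\nu u)\,\bar\zeta_0(du)\le\mathbb EV_0 .$$

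The $b_i$ are among the arrival epochs. Moreover, $\theta(t-)$ is predictable for the filtration generated by the input of the queue and $\omega$. The compensation formula for the Poisson process gives
$$\mathbb E\sum_{b_i\le T}\gamma\big(\nu b_i+\theta(b_i-)\big)\le\mathbb E\int_0^T\gamma\big(\nu t+\theta(t-)\big)\,dt .$$
By (15), bad cells contribute at most $C\kappa T+O(1)$ to the right side.

On any other cell, $|\theta(t-)-\theta(p)|\le\alpha$ for $p<t\le p+1$. We have $\chi_r(x)\le\chi_{r+\alpha}(y)$ whenever $|x-y|\le\alpha$. Since $\nu\ge1$, (8) also gives $\int_p^{p+1}\chi_r(\nu t+y)\,dt\le6r$ for every $y$. The integral over such a cell is therefore at most
$$6\alpha\,\mathbb E[(2W_0+1)V_0]\le C\alpha .$$
Adding the contributions gives $|P_T|\le C\alpha T+O(1)$, which proves Theorem 4. ∎
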